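# Optimal Rates for Regression Coefficients in Binary Response Models with Random Coefficient Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the optimal rate for estimating regression coefficients in a binary response model whose heteroskedasticity is generated by $k\ge3$ random coefficients, independent of the regressors and of unknown distribution. We assume a nondegenerate median restriction, a regressor density bounded above and below on a region around the decision boundary, and a coefficient density in a weighted Hölder ball of order $s\ge0$. The optimal rate is $n^{-p/(2p+1)}$ with $p=s+k-1$. With no differentiability at all it is $n^{-(k-1)/(2k-1)}$, which beats the cube root rate and improves with dimension. Symmetry of the coefficient distribution does not permit a faster rate. When one coefficient has a known sign, we also study confidence sets valid for every coefficient distribution satisfying the median restriction. For regressor densities with polynomial tails we find, up to logarithms, their optimal diameter at the random coefficient probit model. It depends on the tail index.

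**JEL Classification:** C13, C14, C25

**Key Words:** binary response, heteroskedasticity, random coefficients, optimal rates, confidence sets.

## 1 Model and Optimal Rates of Convergence

In the binary response model with a conditional median restriction, the maximum score estimator of Manski (1975, 1985) converges at the rate $n^{-1/3}$ (Kim and Pollard 1990), and the information bound is zero (Chamberlain 1986). Horowitz (1992, 1993) showed that smoothness of order $p$ near the decision boundary makes $n^{-p/(2p+1)}$ the optimal rate. Chen and Gao (2026) extend this bound to integrals over submanifolds. Khan (2011) wrote the model as a heteroskedastic probit, imposed smoothness everywhere, and arrived at the same bound. He concluded that this global structure does not help.

In this paper we study another global structure, one that is a standard reason for allowing heteroskedasticity: agents have different coefficients. Normal coefficients give the heteroskedastic probit of Hausman and Wise (1978). We leave their distribution unspecified, and show that each random slope improves the optimal rate exactly as an additional derivative would.

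The closest work on this model concerns the whole coefficient distribution. Ichimura and Thompson (1998) prove identification and consistency. Gautier and Kitamura (2013) derive rates for the density when the regressors have full support. They also show that a square integrable density of coefficient directions gives the choice probability $k/2$ derivatives in $L_2$, so the fact that the model smooths is known. The exponent found here is a different one, and it is attained with bounded regressors. Parametric rates are available under other restrictions, such as a special regressor with a nonrandom coefficient (Lewbel 2000; Chen, Khan and Tang 2016), or index and design conditions (Liu, Liu, Sasaki and Wan 2026). We impose neither.

We first introduce some notation. Let $d=k-1\ge2$. The regressor vector is $x=(w',v)'$, where $v$ is scalar, $w=(1,\tilde w')'$ and $\tilde w\in\mathbb R^{d-1}$. Regressor densities refer to $dx=d\tilde w\,dv$. We normalize $\beta_0=(\theta_0',1)'$, with $\theta_0$ in a known compact set $\Theta\subset\mathbb R^d$. Fix a closed ball $W\subset\mathbb R^{d-1}$, and let
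$$Q=\{x:\tilde w\in W,\ |v|\le V\},\qquad V=1+\max_{\tilde w\in W,\,\theta\in\Theta}|w'\theta| .$$
For $s>0$, $\|g\|_{\Lambda^s}$ is the usual Hölder norm. It bounds the derivatives of $g$ up to order $\lceil s\rceil-1$, and the Hölder constant of the highest ones with exponent $s-\lceil s\rceil+1$. For $s=0$ it is the supremum norm. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\Phi,\phi$ for the standard normal distribution and density. We set $\operatorname{sgn}(0)=1$.

The model is characterized by the following conditions, in which $L$ is a fixed constant.

**RC1** The vectors $(x_i,b_i)$ are i.i.d., $b_i\in\mathbb R^k$ is independent of $x_i$, and we observe $x_i$ and $y_i=I[x_i'b_i\ge0]$.

**RC2** On $Q$, the distribution of $x_i$ has a density $f$ with $1/L\le f\le L$.

**RC3** On $Q$, $P(y_i=1\mid x_i=x)=\Phi(x'\beta_0/\sigma_0(x))$ for some function $\sigma_0$ with $1/L\le\sigma_0\le L$.

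**RC4** $b_i$ has a density $q$ with $\|(1+b'b)^{k+s}q(b)\|_{\Lambda^s}\le L$.

In RC3 the choice probability is the function $x\mapsto P(x'b_i\ge0)$. The condition does not impose normality. It is the median restriction in the probit form of Khan (2013), with a nondegenerate scale. It holds for some $L$ if $q$ satisfies RC4, is symmetric about $\beta_0$, and is bounded away from zero on compact sets. Then $\beta_0$ is the mean coefficient. No smoothness of $f$ is assumed.

The optimal rate is given in the following theorem. All proofs are in the appendix.

**Theorem 1.1** *Let $k\ge3$, $s\ge0$ and $p=s+k-1$.*

*(i) There is an estimator with $|\hat\theta-\theta_0|=O_p(n^{-p/(2p+1)})$, uniformly over the distributions satisfying RC1–RC4.*

*(ii) Fix a regressor distribution satisfying RC2, with $E|w_i|<\infty$ and a bounded conditional density of $v_i$ given $w_i$. Let $q_0$ be the $N(\beta_0,\Sigma)$ density, where $\Sigma$ is nonsingular, $\theta_0$ is interior to $\Theta$, and the inequalities in RC3–RC4 are strict. There are a constant $c>0$ and densities $q_n$, each symmetric about its mean and satisfying RC3–RC4 with a parameter $\theta_n$, such that for all large $n$ and every estimator $\tilde\theta$,*
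$$\max_{j\in\{0,n\}}P_{q_j}\big(|\tilde\theta-\theta_j|\ge c\,n^{-p/(2p+1)}\big)\ge\tfrac13 .$$

For $s=0$ the rate is $n^{-2/5}$ when $k=3$, $n^{-3/7}$ when $k=4$, and $n^{-9/19}$ when $k=10$. By part (ii), it cannot be improved by knowing the regressor distribution or by imposing symmetry. Khan's conclusion about global smoothness therefore does not extend to the global structure implied by random coefficients.

The reason is as follows. Smooth the score with bandwidth $h$, and average it along the decision boundary with a smooth weight. For an agent whose normalized coefficients are far from $\theta_0$ relative to $h$, the smoothing errors cancel along the boundary. The bias thus comes from agents within distance of order $h$ from $\theta_0$, and their population share is of order $h^{k-1}$. The variance is still of order $1/(nh)$.

## 2 An Estimator Attaining the Optimal Rate

We work under a condition that also allows some coefficients to be nonrandom. Let $b_i^{[k]}$ be the last component of $b_i$, and let $t_i\in\mathbb R^d$ be the other components divided by $b_i^{[k]}$. Write $t=(t_1,\tilde t')'$, so that $t_1$ is the intercept and $\tilde t$ contains the slopes.

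**RC4′** $b_i^{[k]}\ne0$ almost surely, and
$$P(t_i\in dt,\ \pm b_i^{[k]}>0)=g_\pm(t_1,\tilde t)\,dt_1\,\lambda(d\tilde t).$$
Here $\|g_\pm(\cdot,\tilde t)\|_{\Lambda^s}\le L$ for all $\tilde t$, and the measure $\lambda$ gives mass at most $L\rho^r$ to every ball of radius $\rho>0$.

RC4 implies RC4′ with $r=k-2$ and another constant. RC4′ also holds if $b_i^{[k]}=1$, some $r$ slopes have a bounded joint density, and the conditional density of the intercept given the slopes is bounded in $\Lambda^s$. We need not know which slopes are random. The choice probability may have smoothness only $s+1$: at $\tilde w=0$ it is just the distribution function of minus the intercept.

The estimator solves a reweighted version of the first order condition of Horowitz (1992). The weights remove the roughness of $f$. They are chosen by minimax balancing, an idea we take from Kallus (2020) and Hirshberg and Wager (2021). For notational convenience let the sample size be $2n$.

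Let $\omega\ge0$ be a nonzero smooth function supported in $W$. Let $K$ be smooth and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)du=0$ for $1\le j\le N$. Define
$$\psi_\theta(x)=\omega(\tilde w)\,w\,h^{-1}K\big((v+w'\theta)/h\big).$$

1. On the second half of the sample, let $\check\theta$ maximize $\sum_i I[x_i\in Q](2y_i-1)I[v_i+w_i'\theta\ge0]$ over $\Theta$. Put
$$\mathcal N=\{\theta:|\theta-\check\theta|\le h\},\qquad S=\{x:\tilde w\in W,\ |v+w'\check\theta|\le h(1+|w|)\}.$$

2. Let $\mathcal M$ consist of the mixtures $g(x)=\int\operatorname{sgn}(x'b)\mu(db)$, over probability measures $\mu$, that satisfy $|g|\le\sqrt h$ on $S$. Choose $\gamma\in[1/L,L]^n$ to minimize the convex function
$$\Delta(\gamma)=\sup_{\theta\in\mathcal N,\ g\in\mathcal M}\Big|\frac1n\sum_{i=1}^n\gamma_i\psi_\theta(x_i)g(x_i)-\int\psi_\theta\, g\,dx\Big| .$$

3. Let $\hat\theta$ minimize $|\hat M(\theta)|$ over $\mathcal N$, where $\hat M(\theta)=n^{-1}\sum_{i=1}^n\gamma_i\psi_\theta(x_i)(2y_i-1)$.

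For standard errors, let $\hat\Omega=n^{-2}\sum_{i=1}^n\gamma_i^2\psi_{\hat\theta}(x_i)\psi_{\hat\theta}(x_i)'$. Let $\hat J$ be the matrix with $j$-th column $\{\hat M(\check\theta-he_j)-\hat M(\check\theta+he_j)\}/(2h)$.

**Theorem 2.1** *Assume RC1–RC3 and RC4′ with $p=1+r+s>1$. Let $N\ge p$, $h\to0$ and $nh^3\to\infty$.*

*(i) Uniformly over these distributions, $|\hat\theta-\theta_0|=O_p\big((nh)^{-1/2}+h^p\big)$.*

*(ii) If also $nh^{2p+1}\to0$, then at each such distribution with $\sigma_0$ continuous,*
$$\hat\Omega^{-1/2}\hat J(\hat\theta-\theta_0)\Rightarrow N(0,I_d).$$

## 3 Optimal Rates for Confidence Sets

We next ask what the random coefficient structure delivers when validity may not rest on any density bound. Under the median restriction alone, confidence sets valid in finite samples exist (Rosen and Ura 2025). But they cannot shrink faster than $n^{-1/3}$, even at a smooth probit model. Moving the boundary by $\epsilon$ only requires changing the choice probability by $O(\epsilon)$ on a set of probability $O(\epsilon)$. This is the type of obstruction studied by Low (1997).

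Suppose the last coefficient is known to be positive, so that we may take $b_i=(t_i',1)'$. Let $\mathcal U$ be the set of all pairs $(\mu,\theta)$ such that $\mu$ is a distribution for $t_i$ and $w'\theta$ is a median of $w't_i$ for every $w$. The distribution $\mu$ is otherwise arbitrary. Call a confidence set $C_n$ *honest* if, under RC1,
$$P_\mu(\theta\in C_n)\ge1-\alpha\quad\text{for all }(\mu,\theta)\in\mathcal U .$$
For a tail index $\tau>0$, define
$$p_\tau=1+\frac{3(k-2)}{1+\max(\tau,2)},\qquad \epsilon_n=n^{-p_\tau/(2p_\tau+1)} .$$

**Theorem 3.1** *Let $k\ge3$, $\tau>0$ and $0<\alpha<1/2$, and assume RC1.*

*(i) There is a confidence set $C_n$, constructed using $\tau$, that is honest for every $n\ge2$ and every regressor distribution, and has the following property. Suppose the regressors have a density $f(x)\ge c|x|^{-d-\tau}$ everywhere. Suppose the true pair $(\mu_0,\theta_0)\in\mathcal U$ satisfies RC3, $\mu_0$ has a bounded density, and $Ee^{c|t_i|}<\infty$ for some $c>0$. Then $\operatorname{diam}C_n=O_p(\epsilon_n\log^An)$, where $A$ depends only on $k$ and $\tau$.*

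*(ii) Suppose the regressors have a density $f(x)\le C|x|^{-d-\tau}$, and $\mu_0=N(\theta_0,\Sigma)$ is nonsingular. For each $\eta>0$ there is $c>0$ such that all confidence sets honest at this regressor distribution satisfy*
$$\liminf_{n\to\infty}P_{\mu_0}(\operatorname{diam}C_n\ge c\,\epsilon_n)\ge1-2\alpha-\eta .$$

Both parts apply to multivariate $t$ regressors with $\tau$ degrees of freedom. For every finite $\tau$ the optimal diameter is then polynomially smaller than $n^{-1/3}$. For $\tau\le2$ we have $p_\tau=k-1$, so validity for all coefficient distributions costs at most logarithms relative to Theorem 1.1 with $s=0$. For $\tau>2$, each random slope is worth $3/(1+\tau)$ of a derivative. For normal regressors, or bounded regressors with a bounded density, part (ii) applies with every $\tau$. Honest sets then cannot improve on the exponent $1/3$, although point estimators can.

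Part (i) is possible because the bias is bounded by the share of agents near the center, and this share can itself be bounded from the data. Positivity of $\mu$ plays the role that shape restrictions play in Dümbgen (2003). Thin regressor tails make a concentration of slopes hard to detect, much as some singularities are invisible in limited angle tomography (Quinto 1993). Tail dependent rates arise for a different reason in Khan and Tamer (2010).

Throughout, $k$ is fixed and the nonconstant regressors are continuous. We make no claim about the cost of computing these procedures, and we do not close the logarithmic gap in Theorem 3.1.

## A Appendix

Write $m(x)=E\operatorname{sgn}(x'b_i)=2P(y_i=1\mid x_i=x)-1$. The letters $c,C$ denote positive constants that do not depend on $n$. By RC3,
$$m(x)=a(x)\,x'\beta_0\quad\text{on }Q,\qquad c\le a(x)\le C. \tag{A.1}$$

Besides symmetrization and Dudley's entropy bound, we use two consequences of the fact that half-spaces form a VC class. They follow from Theorems 2.14.1 and 2.6.9 of van der Vaart and Wellner (1996).

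**(E1)** If $F_i=F(y_i,x_i)$ is square integrable, then
$$E\sup_b\Big|\frac1n\sum_iF_i\operatorname{sgn}(x_i'b)-E[F_i\operatorname{sgn}(x_i'b)]\Big|\le C(EF_i^2/n)^{1/2}.$$

**(E2)** There is $\eta_k\in(0,2)$ such that, in $L_2$ of any finitely supported probability measure, the class of mixtures of the functions $\operatorname{sgn}(x'b)$ has log covering number at most $C\varepsilon^{-2+\eta_k}$ at radius $\varepsilon$.

For the lower bounds, consider two models with the same regressor distribution and regression functions $m_0,m_1$. Bounding Kullback–Leibler divergence by chi-square divergence, Pinsker's inequality gives, for the laws of the two samples,
$$\mathrm{TV}^2\le n\,E\frac{(m_1(x_i)-m_0(x_i))^2}{1-m_0(x_i)^2}. \tag{A.2}$$

### A.1 Proof of Theorem 1.1

**Part (i).** Under RC4, take $\lambda$ to be Lebesgue measure and
$$g_\pm(t)=\int_0^\infty q(\pm\rho t,\pm\rho)\,\rho^d\,d\rho .$$
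The function $t\mapsto q(\pm\rho t,\pm\rho)$ has $\Lambda^s$ norm at most $C(1+\rho)^s(1+\rho^2)^{-k-s}$, which is integrable against $\rho^d$. Hence RC4′ holds with $r=k-2$. Now apply Theorem 2.1(i), proved in Section A.2, with $h=n^{-1/(2p+1)}$.

**Part (ii).** Let $h=n^{-1/(2p+1)}$ and $\epsilon=c_0h^p$, where $c_0$ will be small. Moving probability along rays through the origin does not change choices. We use such moves to make $q_0$ symmetric about a new center, apart from a thin cylinder and a negligible tail.

*Coordinates.* Let $\ell_0=|\Sigma^{-1/2}\beta_0|$ and $\ell=(\ell_0^2-\epsilon^2)^{1/2}$. Apply $\Sigma^{-1/2}$ and then a rotation, so that $\beta_0$ has coordinates $(\epsilon e_1,\ell)\in\mathbb R^d\times\mathbb R$. Let $\beta_n$ be the vector with coordinates $(0,\ell)$. Its angle with $\beta_0$ is of exact order $\epsilon$. In the original coordinates it is therefore a positive multiple of some $(\theta_n',1)'$, with $|\theta_n-\theta_0|\asymp\epsilon$.

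In the new coordinates write $b=(u,\ell+z)$. "Even" and "odd" refer to the map $(u,z)\mapsto(-u,-z)$. With $\phi_d$ the standard normal density on $\mathbb R^d$,
$$q_0=\{g_e(u)+g_o(u)\}\phi(z),\qquad g_e=e^{-\epsilon^2/2}\phi_d(u)\cosh(\epsilon u_1),\qquad g_o=e^{-\epsilon^2/2}\phi_d(u)\sinh(\epsilon u_1).$$

*Moves along rays.* Define
$$\mathcal D\Upsilon=\operatorname{div}(b\Upsilon)=\operatorname{div}_u(u\Upsilon)+\partial_z\{(\ell+z)\Upsilon\}.$$
We have $\rho^{k-1}(\mathcal D\Upsilon)(\rho b)=\partial_\rho\{\rho^k\Upsilon(\rho b)\}$. So if $\Upsilon$ is smooth and compactly supported, $\mathcal D\Upsilon$ integrates to zero over every cone with vertex at the origin. Adding it to a density changes neither the total mass nor $m$.

Let $\kappa$ be a smooth even density supported in $[-\ell_0/2,\ell_0/2]$. For $u\ne0$, set
$$A(u)=\int_1^\infty g_o(\rho u)\rho^{d-1}d\rho,\qquad B(z)=\int_{-\infty}^z(\phi-\kappa),$$
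$$\Upsilon=A(u)(1-z/\ell)\kappa(z)-g_o(u)B(z)/\ell .$$
Both $A$ and $B$ are odd, and $\operatorname{div}_u(uA)=-g_o$. Direct differentiation gives
$$\mathcal D\Upsilon=-g_o\phi+\frac1\ell\Big[g_o\,z\kappa+A\,\partial_z\{(\ell^2-z^2)\kappa\}-\operatorname{div}_u(ug_o)\,B-g_o\,\partial_z(zB)\Big]. \tag{A.3}$$
Each term in brackets is an odd function of $u$ times an odd function of $z$. Hence $q_0+\mathcal D\Upsilon$ is even on $\{u\ne0\}$.

*The alternative.* Let $\chi$ be a smooth function equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Put
$$\chi_n=\{1-\chi(|u|/h)\}\,\chi\big(|(u,z)|/\log n\big).$$
Define $q_n$ and $\varrho$ as the even and odd parts of $q_0+\mathcal D(\chi_n\Upsilon)$. Then $q_n$ is symmetric about $\beta_n$ and integrates to one.

We have $|\nabla^jg_o(u)|\le C_j\epsilon(1+|u|)^{j+1}e^{\epsilon|u|}\phi_d(u)$. Substituting this in the definition of $A$ gives
$$|\nabla^jA(u)|\le C_j\epsilon|u|^{-d-j}(1+|u|)^{C_j}\phi_d(u)\qquad(0<|u|\le2\log n).$$
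Also $|B^{(j)}(z)|\le C_j(1+|z|)^j\phi(z)$. The operator $\mathcal D$ differentiates in $u$ only through $u'\nabla_u$, which costs no power of $h$. Therefore
$$|\nabla^j\mathcal D(\chi_n\Upsilon)|\le C_j\epsilon h^{-j}\Big\{h^{-d}I[|u|\le1,\ |z|\le\ell_0/2]+(1+|b|)^{C_j}\Big\}\phi_d(u)\phi(z), \tag{A.4}$$
and the left side vanishes for $|(u,z)|>2\log n$.

Now $\epsilon h^{-d}=c_0h^s$ and $g_e\ge\phi_d/2$. So (A.4) with $j=0$ shows that $q_n>0$ for small $c_0$ and large $n$. The derivatives of order $j$ of $(1+b'b)^{k+s}(q_n-q_0)$ are at most $C_jc_0h^{s-j}$. Considering increments shorter and longer than $h$ separately, its $\Lambda^s$ norm is at most $Cc_0$. This bound survives the return to the original coordinates, so RC4 holds for small $c_0$.

The same bound shows that, uniformly in $x\in Q$, the density of $x'(b_i-\beta_n)$ under $q_n$ is within $Cc_0+o(1)$ of the $N(0,x'\Sigma x)$ density in supremum norm. By symmetry, $m_n(x)$ is twice its integral from $0$ to $x'\beta_n$. Thus RC3 holds for small $c_0$, with a scale function uniformly close to $(x'\Sigma x)^{1/2}$.

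*Distance between the models.* We have $m_0(x)-m_n(x)=\int\operatorname{sgn}(x'b)\varrho(b)\,db$. By (A.3), $\varrho$ vanishes unless $|u|\le2h$ or $|(u,z)|\ge\log n$. Let $\mathcal C=\{|u|\le2h,\ |z|\le\ell_0/2\}$. By oddness and (A.4),
$$\int_{\mathcal C}\varrho=0,\qquad\int_{\mathcal C}|\varrho|\le C\epsilon,\qquad\int_{\mathcal C^c}|\varrho|\le C\epsilon h .$$
Every point of $\mathcal C$ is within angle $Ch$ of $\beta_n$. So $\operatorname{sgn}(x'b)$ is constant on $\mathcal C$ unless $|x'\beta_n|\le Ch|x|$. For small $h$ that event implies $|v+w'\theta_n|\le Ch|w|$, which has probability at most $ChE|w_i|$. Hence
$$nE(m_n-m_0)^2\le Cn\epsilon^2h=Cc_0^2 .$$
Moreover $|m_0|\le2\Phi(\ell_0)-1<1$ everywhere. By (A.2), $\mathrm{TV}\le1/3$ for small $c_0$. The events $\{|\tilde\theta-\theta_j|<|\theta_n-\theta_0|/2\}$, $j\in\{0,n\}$, are disjoint. One of them therefore has probability at most $2/3$ under its own model. ∎

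### A.2 Proof of Theorem 2.1

Define
$$M(\theta)=\int\omega(\tilde w)\,w\,m(w,-w'\theta)\,d\tilde w .$$
The matrix $\int\omega\,ww'd\tilde w$ is positive definite. So by (A.1), for $\theta$ in a fixed neighborhood of $\Theta$,
$$(\theta-\theta_0)'M(\theta)\le-c|\theta-\theta_0|^2,\qquad|M(\theta)|\le C|\theta-\theta_0|. \tag{A.5}$$

*Bias.* Let $\bar K(z)=\int K(u)\operatorname{sgn}(u+z)du$ and $R=\bar K-\operatorname{sgn}$. The function $R$ is bounded and supported in $[-1,1]$. Integration by parts gives $\int z^jR(z)dz=0$ for $0\le j<N$. Put
$$D(t)=\int\omega(\tilde w)\,w\,R(w't)\,d\tilde w .$$
We claim that
$$|D(t)|\le C(1+|t|)^{-N-1},\qquad\int t_1^jD(t_1,\tilde t)\,dt_1=0\quad(0\le j<N). \tag{A.6}$$
The second statement follows from Fubini's theorem, since $w't=t_1+\tilde w'\tilde t$.

For the first, $D$ is bounded, so let $|t|$ be large. If $|\tilde t|\le c|t|$ with $c$ small, then $|w't|>1$ on $W$ and $D(t)=0$. Otherwise let $e=\tilde t/|\tilde t|$, and let $\omega_e(z)$ be the integral of $\omega(\tilde w)w$ over the hyperplane $\tilde w'e=z$. The derivatives of $\omega_e$ are bounded uniformly in $e$, and
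$$D(t)=\frac1{|\tilde t|}\int\omega_e\Big(\frac{z-t_1}{|\tilde t|}\Big)R(z)\,dz .$$
Expand $\omega_e$ to order $N-1$ about $-t_1/|\tilde t|$. The polynomial terms integrate to zero, which leaves $O(|\tilde t|^{-N-1})$. This proves (A.6).

Let $g=g_+-g_-$. By RC4′, $m(x)=\iint\operatorname{sgn}(v+w't)g(t)\,dt_1\lambda(d\tilde t)$. Hence
$$\int\psi_\theta\,m\,dx-M(\theta)=\iint D\Big(\frac{t-\theta}h\Big)g(t)\,dt_1\,\lambda(d\tilde t).$$
If $s>0$, (A.6) lets us subtract from $g$ its Taylor polynomial in $t_1$ about $\theta_1$, of degree $\lceil s\rceil-1$. For every $s\ge0$, what remains is at most $C|t_1-\theta_1|^s$. Writing $\theta=(\theta_1,\tilde\theta')'$ and integrating over $t_1$,
$$\Big|\int\psi_\theta\,m\,dx-M(\theta)\Big|\le Ch^{1+s}\int\Big(1+\frac{|\tilde t-\tilde\theta|}h\Big)^{s-N}\lambda(d\tilde t)\le Ch^{1+s}\sum_{j\ge0}2^{j(s-N)}(2^jh)^r\le Ch^p. \tag{A.7}$$
The series converges because $N\ge p>r+s$.

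*The preliminary estimator.* We follow Kim and Pollard (1990). By RC2 and (A.1), the population score at $\theta$ is below its value at $\theta_0$ by at least $c|\theta-\theta_0|^2$. For $|\theta-\theta_0|\le\rho$, the two sample scores differ only through observations in $Q$ with $|x_i'\beta_0|\le C\rho$. By (E1), the centered difference of average scores has expected supremum at most $C(\rho/n)^{1/2}$. Markov's inequality on dyadic shells gives
$$P(|\check\theta-\theta_0|>\rho)\le C(n\rho^3)^{-1/2}.$$
So $|\check\theta-\theta_0|\le h/2$ with probability tending to one, uniformly.

Condition on such a value of $\check\theta$. For small $h$ we then have $S\subset Q$ and $|m|\le Ch$ on $S$, so that $m\in\mathcal M$. With $F=Ch^{-1}I_S$ and $\theta,\bar\theta\in\mathcal N$,
$$|\psi_\theta|\le F,\qquad|\psi_\theta-\psi_{\bar\theta}|\le F\,|\theta-\bar\theta|/h,\qquad EF(x_i)^2\le C/h. \tag{A.8}$$

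*Imbalance.* The weights $\gamma_i^\circ=1/f(x_i)$ on $Q$, and $\gamma_i^\circ=1$ elsewhere, are feasible. For them, $\Delta$ is the supremum of a centered empirical process indexed by the functions $\psi_\theta g/f$, with $\theta\in\mathcal N$ and $g\in\mathcal M$. These functions are bounded by $C\sqrt h\,F$.

Apply (E2) to the empirical distribution conditioned on $S$, and use (A.8). In the empirical $L_2$ norm, this class has log covering number at most $C\varepsilon^{-2+\eta_k}$ at radius $\varepsilon\|F\|$. Symmetrization and Dudley's bound give
$$E\Delta(\gamma)\le E\Delta(\gamma^\circ)\le C(nh)^{-1/2}\int_0^{C\sqrt h}\varepsilon^{-1+\eta_k/2}d\varepsilon=o\big((nh)^{-1/2}\big). \tag{A.9}$$

*Noise.* Let $Z(\theta)=n^{-1}\sum_{i\le n}\gamma_i\psi_\theta(x_i)\{2y_i-1-m(x_i)\}$. The weights do not depend on $y_1,\dots,y_n$. Given the regressors, the summands are therefore independent, bounded and centered. By (A.8), Hoeffding's inequality and Dudley's bound on a $d$-dimensional ball,
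$$E|Z(\theta_0)|\le C(nh)^{-1/2},\qquad E\sup_{\theta\in\mathcal N,\ |\theta-\theta_0|\le\rho h}|Z(\theta)-Z(\theta_0)|\le C\rho\,(nh)^{-1/2}. \tag{A.10}$$

*Part (i).* By (A.7) and (A.9), uniformly on $\mathcal N$,
$$\hat M(\theta)=M(\theta)+Z(\theta)+O(h^p)+o_p\big((nh)^{-1/2}\big). \tag{A.11}$$
Since $|\hat M(\hat\theta)|\le|\hat M(\theta_0)|$ and $M(\theta_0)=0$, (A.5) gives $c|\hat\theta-\theta_0|\le2\sup_{\mathcal N}|\hat M-M|$. The result follows from (A.10). All constants are uniform over the model.

*Part (ii).* Continuity of $\sigma_0$ gives $M(\theta)=-J(\theta-\theta_0)+o(|\theta-\theta_0|)$, where
$$J=2\phi(0)\int\frac{\omega(\tilde w)\,ww'}{\sigma_0(w,-w'\theta_0)}\,d\tilde w$$
is positive definite. We have $h^p=o((nh)^{-1/2})$ and $(nh)^{-1/2}=o(h)$. So by (A.10) and (A.11), at any random $\theta$ within $O_p((nh)^{-1/2})$ of $\theta_0$,
$$\hat M(\theta)=Z(\theta_0)-J(\theta-\theta_0)+o_p\big((nh)^{-1/2}\big).$$
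The point $\theta_0+J^{-1}Z(\theta_0)$ lies in $\mathcal N$ with probability tending to one. Evaluating there shows that the minimum of $|\hat M|$ is $o_p((nh)^{-1/2})$. Evaluating at $\hat\theta$ then gives
$$J(\hat\theta-\theta_0)=Z(\theta_0)+o_p\big((nh)^{-1/2}\big).$$

Let $\Omega_n$ be the conditional variance of $Z(\theta_0)$. The matrix $(h/n)\sum_i\psi_{\theta_0}(x_i)\psi_{\theta_0}(x_i)'$ has entries with variance $O(1/(nh))$, and its mean has eigenvalues bounded above and away from zero. Since $\gamma_i\in[1/L,L]$ and $|m|\le Ch$ on $S$, the eigenvalues of $nh\Omega_n$ are likewise bounded with probability tending to one. Each summand of $Z(\theta_0)$ is $O(1/(nh))$, so Lindeberg's theorem gives $\Omega_n^{-1/2}Z(\theta_0)\Rightarrow N(0,I_d)$.

Finally, (A.8) and $|\hat\theta-\theta_0|=o_p(h)$ give $nh(\hat\Omega-\Omega_n)\to_p0$. Also $\sup_{\mathcal N}|\hat M-M|=o_p(h)$ gives $\hat J\to_pJ$. ∎

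### A.3 Proof of Theorem 3.1

Let $\bar\tau=\max(\tau,2)$, and set
$$\delta=n^{-1/(2d-1+\bar\tau)},\qquad h=\delta^{(1+\bar\tau)/3}\le\delta .$$
Then $\epsilon_n=h\delta^{d-1}=(nh)^{-1/2}$. Below, $\ell_n$ denotes a quantity bounded by a constant times a power of $\log n$, the power depending only on $k$ and $\tau$.

**Part (i).**

*Step 1: honest intervals.* For an integrable function $\psi(x)$, define
$$T\psi(t)=\int\psi(x)\operatorname{sgn}(v+w't)\,dx,\qquad\mathcal V(\psi)=\int\psi(x)^2|x|^{d+\tau}dx .$$
Let $\mathcal F$ be a finite nonrandom family of such functions, specified below, and let $z_n=\{2\log(2|\mathcal F|/\alpha)\}^{1/2}$. For each $\psi\in\mathcal F$, choose $a\in\mathbb R^n$ to minimize
$$\rho(a)=\sup_t\Big|\sum_ia_i\operatorname{sgn}(v_i+w_i't)-T\psi(t)\Big|+z_n|a| .$$
Let $I(\psi)$ be the closed interval with center $\sum_ia_i(2y_i-1)$ and radius $\rho(a)$. Apply Hoeffding's inequality conditionally on the regressors. Under any $\mu$, the interval misses $\int T\psi\,d\mu$ with probability at most $\alpha/|\mathcal F|$.

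Call $\mu$ *retained* if $\int T\psi\,d\mu\in I(\psi)$ for all $\psi\in\mathcal F$, and put
$$C_n=\{\theta:(\mu,\theta)\in\mathcal U\text{ for some retained }\mu\}.$$
This set is honest for every regressor distribution. Under the assumed lower bound on $f$, comparison with $a_i=\psi(x_i)/(nf(x_i))$ and (E1) give
$$E\rho(a)\le Cz_n\{\mathcal V(\psi)/n\}^{1/2}. \tag{A.12}$$

Call a function of $t$ *estimable* if it equals a constant plus $T\psi$, with $\mathcal V(\psi)\le\ell_n/h$. Translation by a bounded vector $\bar\theta$ preserves this property, since it replaces $\psi(w,v)$ by $\psi(w,v+w'\bar\theta)$.

*Step 2: the family $\mathcal F$.* Take $N\ge3(d+\bar\tau)$, and let $\bar K,R,D$ be as in Section A.2. We use three functions. The first is
$$\Psi(t)=\int\omega(\tilde w)\,w\,\bar K(w't/h)\,d\tilde w .$$
Its components are estimable, through the components of $\omega(\tilde w)\,w\,h^{-1}K(v/h)$.

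The second controls the tails. With $H=\log^2n$, let
$$U(t)=\int_W\int_H^{H+1}I[|w't|>v]\,dv\,d\tilde w .$$
It is estimable, through $\psi=-\frac12\operatorname{sgn}(v)I[\tilde w\in W,\ H\le|v|\le H+1]$. For every $t$, $|w't|\ge c|t|$ on a fixed fraction of $W$. So there is $C_1$ such that $U(t)\ge c$ whenever $|t|\ge C_1H$.

The third bounds the bias. Let $\zeta\ge0$ be a Schwartz function on $\mathbb R$ with compactly supported Fourier transform and $\zeta\ge1$ on $[-1,1]$. Let $\pi(t)\asymp(1+|t|)^{-N}$ have compactly supported Fourier transform. Such a $\pi$ is obtained by convolving $(1+|t|)^{-N}$ with a nonnegative, nonzero, band-limited Schwartz function. Define
$$\Gamma(t)=\int\omega(\tilde w)\,\zeta(w't/h)\,d\tilde w,\qquad G(t)=\{\Gamma(t)+h/\delta\}\,\pi(t/\delta),$$
$$G^*(t)=\sum_{j=0}^N(-1)^j\binom NjG(t-2jC_1He_1).$$
For large $n$,
$$|D(t/h)|\le CG(t),\qquad\int G\,dt\le C\epsilon_n,\qquad G\le G^*+CU+C\epsilon_n. \tag{A.13}$$
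For the first inequality, use $|R|\le C\zeta$ when $|t|\le\delta$. When $|t|>\delta$, use (A.6) and $(h/|t|)^N\le(h/\delta)(\delta/|t|)^N$. The second follows from $\int\Gamma\,dt_1=Ch$ and $\pi(t/\delta)\le C(1+|\tilde t|/\delta)^{-N}$, together with $\int\pi(t/\delta)dt=C\delta^d$.

For the third, note that $0\le G\le C$, and $G(t)\le C\delta^N\le C\epsilon_n$ for $|t|\ge1$. The terms of $G^*$ with $j\ge1$ are thus $O(\epsilon_n)$ when $|t|\le C_1H$. Elsewhere they are at most $CU$ in absolute value.

We show next that $G^*$ is estimable. The family $\mathcal F$ then consists of the representers of $\Psi(\cdot-\bar\theta)$, $U(\cdot-\bar\theta)$ and $G^*(\cdot-\bar\theta)$, for all $\bar\theta\in n^{-1}\mathbb Z^d$ within distance $d$ of $\Theta$. Its size is of order $n^d$.

*Step 3: $G^*$ is estimable.* Write $G(t)=\int\hat G(\xi)e^{i\xi't}d\xi$, and similarly for the other functions. Then $\hat G^*=(1-e^{-2iC_1H\xi_1})^N\hat G$. Define
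$$F(\xi)=\tfrac i2\,\xi_1|\xi_1|^{d-1}\hat G^*(\xi),\qquad\psi(w,v)=\int F(\rho w)e^{-i\rho v}d\rho .$$
We show below that $\mathcal V(\psi)<\infty$, so $\psi$ is integrable by the Cauchy–Schwarz inequality.

Let $\gamma_w(z)=\int|\rho|^{d-1}\hat G^*(\rho w)e^{i\rho z}d\rho$. This function is real and vanishes at infinity, and $\psi(w,v)=\frac12(\partial_z\gamma_w)(-v)$. Hence $\int\psi(w,v)\operatorname{sgn}(v+z)dv=\gamma_w(z)$. The substitution $\xi=\rho w$, for which $d\xi=|\rho|^{d-1}d\rho\,d\tilde w$, now gives $T\psi=G^*$.

Let $j_0=\lceil(d+\tau)/2\rceil$, so that $|x|^{d+\tau}\le C|w|^{d+\tau}\{1+(|v|/|w|)^{2j_0}\}$. Plancherel's theorem in $v$ and the same substitution give
$$\mathcal V(\psi)\le C\sum_{j\in\{0,j_0\}}\int|\nabla^jF(\xi)|^2\Big(\frac{|\xi|}{|\xi_1|}\Big)^{d+\tau}|\xi_1|^{1-d}\,d\xi .$$
The derivatives up to order $j_0$ of $\xi_1|\xi_1|^{d-1}(1-e^{-2iC_1H\xi_1})^N$ are at most $CH^N|\xi_1|^d\min(1,|\xi_1|)^{N-j_0}$. With $\bar G=\max_{j\le j_0}|\nabla^j\hat G|$, it follows that
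$$\mathcal V(\psi)\le\ell_n\int\bar G(\xi)^2\,|\xi|^{d+\tau}(1+|\xi_1|)^{1-\tau}d\xi. \tag{A.14}$$

Now $\hat G=\hat\Gamma*\hat\pi_\delta+(h/\delta)\hat\pi_\delta$, where $\hat\pi_\delta(\xi)=\delta^d\hat\pi(\delta\xi)$. The function $\hat\pi_\delta$ is supported in $|\xi|\le C/\delta$. Its derivatives up to order $j_0$ are $O(\delta^d)$, because $N>d+j_0$. Also
$$\hat\Gamma(\xi)=h\,\hat\zeta(h\xi_1)\,\omega(\tilde\xi/\xi_1)\,|\xi_1|^{1-d}.$$
This is at most $Ch|\xi|^{1-d}$ in modulus, and vanishes unless $|\xi|\le C|\xi_1|$ and $|\xi|\le C/h$. Putting all derivatives on $\hat\pi_\delta$, we obtain, for a large constant $C_2$,
$$\bar G(\xi)\le\begin{cases}Ch\delta^{d-1},&|\xi|\le C_2/\delta,\\[2pt] Ch|\xi|^{1-d}\,I[\,|\xi|\le C|\xi_1|,\ |\xi|\le C/h\,],&|\xi|>C_2/\delta.\end{cases}$$
The first region contributes to the integral in (A.14) at most
$$Ch^2\delta^{-1-\tau}\int_0^{C_2/\delta}(1+u)^{1-\tau}du\le Ch^2\delta^{-1-\bar\tau}\log n=Ch^{-1}\log n .$$
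The second contributes at most $Ch^2\int_{|\xi|\le C/h}|\xi|^{3-d}d\xi\le C/h$. So $G^*$ is estimable.

*Step 4: the diameter.* Let $M_\mu$ be the function $M$ of Section A.2 computed under $\mu$. For every $\mu$,
$$M_\mu(\bar\theta)=\int\big\{\Psi(t-\bar\theta)-D((t-\bar\theta)/h)\big\}\,\mu(dt).$$
Fix a nonrandom sequence of grid points $\bar\theta$. With probability tending to one, the $d+2$ intervals attached to $\bar\theta$ contain their true values. By (A.12) their radii are $O_p(\ell_n\epsilon_n)$.

The bounded density and exponential moment of $\mu_0$ imply that $G$, $|G^*|$ and $U$, translated by $\bar\theta$, all have $\mu_0$-integral $O(\epsilon_n)$. By (A.13), $\int G(t-\bar\theta)\mu(dt)=O_p(\ell_n\epsilon_n)$ uniformly over retained $\mu$. Hence
$$\sup_{\mu\text{ retained}}|M_\mu(\bar\theta)-M_{\mu_0}(\bar\theta)|=O_p(\ell_n\epsilon_n). \tag{A.15}$$

For $(\mu,\theta)\in\mathcal U$, the median property gives $w'(\theta-\bar\theta)\int\operatorname{sgn}(w'(t-\bar\theta))\mu(dt)\ge0$ for each $w$. Therefore
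$$(\theta-\bar\theta)'M_\mu(\bar\theta)\ge0. \tag{A.16}$$

Let $r_n=\epsilon_n\log^An$, with $A$ large enough that (A.15) is $o_p(r_n)$. Fix a small $\eta>0$ and a finite $\eta$-net $\{u_j\}$ of the unit sphere. Let $\bar\theta_j$ be a grid point nearest to $\theta_0+r_nu_j$. With probability tending to one, the left side of (A.15) is at most $\eta r_n$ at every $\bar\theta_j$.

On this event, suppose that $\mu$ is retained, $(\mu,\theta)\in\mathcal U$ and $|\theta-\theta_0|\ge r_n/\eta$. For some $j$, the unit vector $u$ in the direction of $\theta-\bar\theta_j$ is within $C\eta$ of $u_j$. By (A.5),
$$u'M_\mu(\bar\theta_j)\le-cr_n+C\eta r_n<0$$
for small $\eta$. This contradicts (A.16). Thus $\operatorname{diam}C_n\le2r_n/\eta$ with probability tending to one.

**Part (ii).** Replacing $v$ by $v+w'\theta_0$ preserves the bound on $f$, up to a constant. So we may take $\theta_0=0$. We first concentrate some probability on a line, and then use that probability to move the median.

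*Step 1: concentration.* If $\tau\le2$, put $\mu_*=\mu_0$.

If $\tau>2$, let $\kappa$ be a smooth even density supported in $[-1,1]$, with $\kappa(0)>0$. Let $\tilde\kappa$ be a bounded even function supported in the unit ball of $\mathbb R^{d-1}$. Require it to have integral one and vanishing moments of orders $1,\dots,N-1$, where $2N>1+\tau$. With $\mathbf 1_0$ the point mass at zero, put
$$\mu_*=\mu_0+c_1\,\kappa(t_1)dt_1\otimes\big\{\delta^{d-1}\mathbf 1_0(d\tilde t)-\tilde\kappa(\tilde t/\delta)\,d\tilde t\big\}.$$
For small $c_1$ this is a probability measure. It is symmetric about zero and has no atoms.

With $\bar\kappa(v)=\int\operatorname{sgn}(v+t_1)\kappa(t_1)dt_1$,
$$m_*(x)-m_0(x)=c_1\delta^{d-1}\int\{\bar\kappa(v)-\bar\kappa(v+\delta\tilde w'u)\}\,\tilde\kappa(u)\,du .$$
By Taylor's theorem, its absolute value is at most
$$Cc_1\delta^{d-1}\min(1,\delta|w|)^N\,I[|v|\le1+\delta|w|].$$
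Splitting the next integral at $|w|=1/\delta$ gives
$$E(m_*-m_0)^2\le Cc_1^2\delta^{2d-2}\int\min(1,\delta|w|)^{2N}(1+\delta|w|)\,|w|^{-d-\tau}d\tilde w\le Cc_1^2\delta^{2d-1+\tau}=Cc_1^2/n. \tag{A.17}$$

*Step 2: moving the median.* Let $\theta_n=c_2\epsilon_ne_1$. Let $\Pi$ be the distribution of $(t-\theta_n)/|t-\theta_n|$ under $\mu_*$, and let $\check\Pi$ be its image under $u\mapsto-u$.

The reflection of $\mu_*$ through $\theta_n$ is its translate by $2\theta_n$. The derivative of $\mu_*$ in the direction $e_1$ is a signed measure with total variation bounded in $n$. So $\mu_*$ and its reflection differ by at most $Cc_2\epsilon_n$ in total variation. Consequently the positive part $(\check\Pi-\Pi)^+$ has mass $\eta_n\le Cc_2\epsilon_n$.

Let $\nu$ be the uniform distribution on the segment $\theta_n+[-h,h]e_1$ if $\tau>2$. If $\tau\le2$, let it be uniform on the ball of radius $h$ about $\theta_n$. In the first case $\mu_*\ge cc_1h\delta^{d-1}\nu=cc_1\epsilon_n\nu$. In the second $h=\delta$, and $\mu_*\ge ch^d\nu=c\epsilon_n\nu$. So $\mu_*\ge\eta_n\nu$ once $c_2$ is small relative to $c_1$.

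Define $\mu_n$ as $\mu_*-\eta_n\nu$ plus the image of $(\check\Pi-\Pi)^+$ under $u\mapsto\theta_n+hu$. This is a probability measure. Under it, the direction of $t-\theta_n$ has distribution $\max(\Pi,\check\Pi)$ minus a symmetric measure, and so is symmetric. In the terminology of Liu (1990), $\mu_n$ is angularly symmetric about $\theta_n$. It follows that $(\mu_n,\theta_n)\in\mathcal U$.

The signed measure $\mu_n-\mu_*$ has total mass zero and is supported within distance $h$ of $\theta_n$. Therefore
$$|m_n(x)-m_*(x)|\le2\eta_n\,I[|v+w'\theta_n|\le h|w|].$$
The indicated event has probability at most $Ch\int|w|^{1-d-\tau}d\tilde w\le Ch$. Hence
$$E(m_n-m_*)^2\le Cc_2^2\epsilon_n^2h=Cc_2^2/n. \tag{A.18}$$

*Step 3: conclusion.* For large $n$, both $m_*-m_0$ and $m_n-m_*$ vanish unless $|v|\le2|w|$. On that set, $m_0=2\Phi(v/\sqrt{w'\Sigma w})-1$ is bounded away from $\pm1$. By (A.2), (A.17) and (A.18), we can choose $c_1$ and then $c_2$ so that $\mathrm{TV}\le\eta$.

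Honesty at $(\mu_0,0)$ and at $(\mu_n,\theta_n)$ now gives
$$P_{\mu_0}(0\in C_n\text{ and }\theta_n\in C_n)\ge1-2\alpha-\eta .$$
On this event $\operatorname{diam}C_n\ge c_2\epsilon_n$. ∎
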